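\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\snr}{\mathsf{snr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HF}{\mathcal{F}}
\newcommand{\hb}{h_{\mathrm b}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}

\title{Entropy Thresholds for Moment Matching and\\ Entropy-Constrained Gaussian Channel Capacity at Low SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the infimum $\theta_m$ of the entropy of a discrete random variable that shares its first $2m$ moments with a Gaussian. For every $m\ge3$ it equals the entropy of the $m$-point Gauss--Hermite distribution. For $m=2$ it is strictly smaller, and an asymmetric three-point distribution attains it. We also find the sharp four-moment threshold of every continuous random variable with finite moments. As a consequence, for $\theta_{m-1}<h<\theta_m$, limiting the input entropy of the power-constrained Gaussian channel to $h$ costs a rate of exact order $\snr^{2m}$ as $\snr\to0$, and we identify the leading constant. This covers every $h>0$ other than the thresholds themselves.
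\end{abstract}

\section{Introduction}

Let $Y=\sqrt{\snr}\,X+Z$, where the noise $Z\sim\mathcal N(0,1)$ is independent of the input $X$, and write $I(X,\snr)=I(X;Y)$. Under the constraint $\E[X^2]\le1$, the capacity at signal-to-noise ratio (SNR) $\snr$ is $C(\snr)=\frac12\log(1+\snr)$. To model a transmitter fed through a link of limited rate, Girish, Shamai and Telatar \cite{GST25} introduced
\[
C_H(h,\snr)=\sup\{I(X,\snr):\ \E[X^2]\le1,\ H(X)\le h\}.
\]
They proved that $C(\snr)-C_H(h,\snr)=O(\snr^4)$ as $\snr\to0$. Behind this bound is their main theorem on moments: three moments of a continuous random variable can be matched with arbitrarily small entropy, but four cannot. For the Gaussian, they showed that four moments require at least $\hb(1/3)\approx0.918$ bits.

This leaves open where the three-moment regime ends, what happens beyond it, and whether the exponent $4$ is correct. We answer these questions. For a continuous random variable $W$ with finite moments, define
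\[
\theta_m(W)=\inf\{H(X):\ \E[X^j]=\E[W^j]\text{ for }1\le j\le 2m\}.
\]
Let $G\sim\mathcal N(0,1)$, let $G_m$ have the $m$-point Gauss--Hermite distribution, and put $\theta_m=\theta_m(G)$.

Theorem~\ref{thm:general} expresses $\theta_2(W)$ as a minimum over an explicit one-parameter family. It also shows that the number of moments that can be matched jumps from three to at least five as $h$ passes this value. Theorem~\ref{thm:gauss} gives all the Gaussian thresholds:
\[
\theta_m=H(G_m)\quad\text{for every }m\ne2,\qquad \theta_2<H(G_2).
\]
The first values are as follows. The entry for $m=2$ is a numerical evaluation of the one-parameter minimum.
\begin{center}
\begin{tabular}{cccccc}
\toprule
$m$&1&2&3&4&5\\
$\theta_m$ in bits&0&0.994&1.252&1.442&1.594\\
\bottomrule
\end{tabular}
\end{center}
Theorem~\ref{thm:channel} then shows that, for $\theta_{m-1}<h<\theta_m$,
\[
C(\snr)-C_H(h,\snr)\sim\frac{\Delta_m(h)^2}{2\,(2m)!}\,\snr^{2m}\qquad(\snr\to0),
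\]
where $\Delta_m(h)>0$ is the value of a finite-dimensional minimization. In particular, the exponent $4$ is correct for $h<\theta_2$ and is not for $h>\theta_2$. With exactly one bit of entropy the gap has order $\snr^6$, although the equiprobable binary input has a gap of order $\snr^4$.

Section~\ref{sec:channel} treats the channel, Section~\ref{sec:moments} the moment problem, and Section~\ref{sec:conc} what remains open.

\subsection{Prior work}

The closest work is \cite{GST25}. Its sequel \cite{GST26} treats high SNR and records the bound $O(\snr^4)$ for all $h>0$. We know of no sharper low-SNR result. Wu and Verd\'u \cite{WV10} studied the corresponding problem under a cardinality constraint, where Gauss--Hermite inputs are optimal at low SNR. Our achievability argument uses the Hermite expansion, as theirs does. Our converse uses trigonometric test functions, which Ma, Wu and Yang \cite{MWY24} used to prove lower bounds for finite Gaussian mixtures. The mixture in the proof of Theorem~\ref{thm:general} extends the three-moment construction of \cite{GST25}.

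The proof of Theorem~\ref{thm:gauss} combines several classical tools. These are the bound on an atom by the Christoffel function \cite{Akh65}, Hermite--Fej\'er interpolation \cite{Sze75}, and Durand's integral for a sum of squares of Hermite functions \cite{Dur75}. The Cauchy--Schwarz step in Lemma~\ref{lem:transfer} is a form of Julia's boundary Schwarz lemma.

\subsection{Notation}

Logarithms are natural, $\hb$ is the binary entropy function, and $x_+=\max\{x,0\}$. We write $D(\cdot\|\cdot)$ for the KL divergence and $\varphi$ for the density of $G$. We set $H(X)=\infty$ if $X$ is not discrete. We say that $X$ \emph{matches $k$ moments} of $W$ if its first $k$ moments exist and equal those of $W$. The Hermite polynomials orthonormal for $\varphi$ are $p_0,p_1,\dots$, with leading coefficients $1/\sqrt{k!}$.

\section{Low-SNR Characterization of $C_H$}\label{sec:channel}

For $m\ge2$, define
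\[
\Delta_m(h)=\inf\big\{\E[X^{2m}]-\E[G^{2m}]:\ H(X)\le h,\ X\text{ matches }2m-1\text{ moments of }G\big\}.
\]
We first reduce this to a finite-dimensional problem, and then show that it governs the gap to capacity.

\subsection{Existence of an extremal distribution}

Entropy is lower semicontinuous under weak convergence (see \cite[Proposition 1]{GST25}), and so is the $2m$-th moment. A bound on the $2m$-th moment gives tightness and uniform integrability of the lower powers. Hence the distributions with $2m-1$ prescribed moments, $\E[X^{2m}]\le c$ and $H(X)\le h$ form a weakly compact set.

\begin{lemma}\label{lem:reduce}
Let $k\ge2$, and let $X$ have finite entropy, a finite $k$-th moment and at least $k$ atoms. Then there are arbitrarily small changes in the positions and masses of $k$ atoms that preserve the first $k$ moments and strictly decrease the entropy.
\end{lemma}
\begin{proof}
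Choose $k$ atoms $y_i$ with masses $v_i$. Vary these $2k$ numbers while fixing $\sum_i v_iy_i^j$ for $0\le j\le k$. No nonzero polynomial of degree at most $k$ has $k$ double zeros, so the constraints have independent gradients. Locally they define a manifold of dimension $k-1\ge1$.

Collisions with other atoms only decrease the entropy. It therefore suffices to show that $\Phi=-\sum_i v_i\log v_i$ has no local minimum at the starting point. If it had one, Lagrange multipliers would give a polynomial $P$ of degree at most $k$ with $P(y_i)=-\log v_i$ and $P'(y_i)=0$ for all $i$. Then $P$ is constant and the $v_i$ are equal. Equal masses strictly maximize $\Phi$ for a given total, so the masses must be locally constant on the manifold. But then the first $k$ power sums fix the $y_i$ as well, contradicting the positive dimension.
\end{proof}

\begin{proposition}\label{prop:exist}
Let $m\ge2$ and $\theta_{m-1}<h<\theta_m$. Then $0<\Delta_m(h)<\infty$, and the infimum is attained by a distribution with at most $2m-1$ atoms.
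\end{proposition}
\begin{proof}
The feasible set contains a finitely supported distribution by Theorem~\ref{thm:general}(ii) below. By compactness there are minimizers, and one of them has least entropy. By Lemma~\ref{lem:reduce} with $k=2m$, it has at most $2m-1$ atoms. If $\Delta_m(h)\le0$, then Theorem~\ref{thm:general}(i) would give $\theta_m\le h$.
\end{proof}

\subsection{Low-SNR asymptotics}

\begin{theorem}\label{thm:channel}
Let $m\ge2$ and $\theta_{m-1}<h<\theta_m$. Then
\[
\lim_{\snr\to0}\frac{C(\snr)-C_H(h,\snr)}{\snr^{2m}}=\frac{\Delta_m(h)^2}{2\,(2m)!}>0.
\]
\end{theorem}

By Theorem~\ref{thm:gauss}, this applies to every $h>0$ that is not a threshold, and the exponent satisfies $2m=\pi e^{2h-1}+O(1)$ as $h\to\infty$. For $h<\theta_2$ the limit is $\Delta_2(h)^2/48$. Here $\Delta_2(h)$ is the least excess kurtosis of a three-point distribution with zero skewness and entropy at most $h$.

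\begin{proof}
Put $\sigma=\sqrt{\snr}$ and $Y_G=\sigma G+Z$. A direct calculation gives
\begin{equation}\label{eq:gap}
C(\snr)-I(X,\snr)=D(Y\|Y_G)+\frac{\snr\,(1-\E[X^2])}{2(1+\snr)}.
\end{equation}

\emph{Achievability.} Take $X$ from Proposition~\ref{prop:exist} and let $t^2=\snr/(1+\snr)$. By Mehler's formula, the density of $Y/\sqrt{1+\snr}$ relative to $\varphi$ is $L=\sum_k t^k\E[p_k(X)]\,p_k$. Since $X$ is bounded, Cram\'er's inequality $|p_k(x)|\le 2e^{x^2/4}$ shows that the numbers $\E[p_k(X)]$ are bounded. They vanish for $0<k<2m$, so
\[
t^{-2m}(L-1)\to\frac{\Delta_m(h)}{\sqrt{(2m)!}}\,p_{2m}\quad\text{in }L^2(\varphi).
\]
Now $D(Y\|Y_G)=\int(L\log L-L+1)\varphi$. The ratio $(x\log x-x+1)/(x-1)^2$ is bounded on $[0,\infty)$ and tends to $\frac12$ as $x\to1$. Hence $D(Y\|Y_G)/\snr^{2m}$ tends to the stated constant.

\emph{Converse.} Here the input may depend on the SNR and need not have higher moments. Let $A<\infty$ be the lower limit of the ratio in the theorem. By \eqref{eq:gap}, along some sequence $\sigma\to0$ there are feasible inputs $X=X_\sigma$ with $D(Y\|Y_G)\le(A+o(1))\sigma^{4m}$. For bounded continuous $T$ and real $\lambda$, the Donsker--Varadhan inequality applied to $\lambda\sigma^{2m}T$ gives
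\[
\lambda\sigma^{-2m}\big(\E[T(Y)]-\E[T(Y_G)]\big)\le A+\tfrac12\lambda^2\Var T(Z)+o(1).
\]
Optimizing over $\lambda$, we obtain
\begin{equation}\label{eq:dv}
\limsup\ \sigma^{-2m}\big|\E[T(Y)]-\E[T(Y_G)]\big|\le\sqrt{2A\Var T(Z)}.
\end{equation}

Fix $\epsilon>0$ and let $T_j(y)=\epsilon^{-j}\,\E[\sin^j(\epsilon(y+\ii Z))]$. This is a real trigonometric polynomial, and $\E[T_j(x+Z)]=\epsilon^{-j}\sin^j(\epsilon x)$, as one checks on each exponential. Set
\[
\tilde X=\frac{\sin(\epsilon\sigma X)}{\epsilon\sigma}.
\]
As $\tilde X$ is a function of $X$, we have $H(\tilde X)\le h$. Also $\E[\tilde X^j]=\sigma^{-j}\E[T_j(Y)]$, while $\sigma^{-j}\E[T_j(Y_G)]\to\E[G^j]$. So \eqref{eq:dv} shows that $\E[\tilde X^j]\to\E[G^j]$ for $j<2m$, and that
\[
\limsup\E[\tilde X^{2m}]\le\E[G^{2m}]+\sqrt{2A\Var T_{2m}(Z)}.
\]
A weak subsequential limit of $\tilde X$ is therefore feasible for $\Delta_m(h)$, and $\Delta_m(h)^2\le2A\Var T_{2m}(Z)$.

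Finally let $\epsilon\to0$. Dominated convergence, with the bound $|\sin z|\le|z|e^{|\operatorname{Im}z|}$, shows that $T_{2m}(y)$ tends in $L^2(\varphi)$ to $\E[(y+\ii Z)^{2m}]=\sqrt{(2m)!}\,p_{2m}(y)$. Thus $\Delta_m(h)^2\le2A\,(2m)!$.
\end{proof}

\section{The Moment Problem}\label{sec:moments}

We use three standard facts.

\begin{fact}[\cite{Akh65}]\label{fact:hankel}
Let $s_0=1,s_1,\dots,s_{2m+1}$ be real numbers with $(s_{i+j})_{i,j=0}^m$ positive definite. They are the moments of a distribution with $m+1$ atoms. The atoms are the zeros of the associated orthogonal polynomial of degree $m+1$. The mass at an atom $x$ is $1/\sum_{k\le m}P_k(x)^2$, where the $P_k$ are the associated orthonormal polynomials.
\end{fact}

\begin{fact}[\cite{Sze75}]\label{fact:hermite}
We have $p_m''=yp_m'-mp_m$ and $\sqrt{m+1}\,p_{m+1}=yp_m-p_m'$. The variable $G_m$ puts mass $w_i=1/p_m'(x_i)^2$ at each zero $x_i$ of $p_m$, and it matches $2m-1$ moments of $G$. The numbers $U_m=\max_i x_i^2$ increase with $m$, and for $m\ge2$
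\[
2m-3=\frac{\sum_i x_i^4}{\sum_i x_i^2}\le U_m\le\frac{4(m-1)^2}{m+2}.
\]
Also $U_3=3$, $U_4=3+\sqrt6$, $U_5=5+\sqrt{10}$, $U_6=11.05\ldots$ and $U_7=14.06\ldots$.
\end{fact}

\begin{fact}[{\cite[Section 7.1]{AS64}}]\label{fact:dawson}
Let $g(y)=e^{-y^2/2}\int_0^y e^{t^2/2}\,dt$ be Dawson's integral, rescaled, and let $\kappa=-g'=yg-1$. Then $\max\kappa=0.2847\ldots$, and $y^2\kappa(y)\to1$ as $|y|\to\infty$.
\end{fact}

Since $(y^2\kappa)'=y(1+3\kappa-y^2\kappa)$, we have $y^2\kappa=1+3\kappa$ at each nonzero critical point of $y^2\kappa$. Consequently
\begin{equation}\label{eq:kappa}
\kappa(y)\le\tfrac27,\qquad y^2\kappa(y)\le\tfrac{13}7 .
\end{equation}

\subsection{Entropy thresholds}

\begin{theorem}\label{thm:general}
Let $W$ be a continuous random variable with finite moments, and let $m\ge1$.
\begin{enumerate}
\item[(i)] $\theta_m(W)$ is the minimum of $H(X)$ over all $X$ that match $2m-1$ moments of $W$ and satisfy $\E[X^{2m}]\le\E[W^{2m}]$. In particular, $0=\theta_1(W)<\theta_2(W)$.
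\item[(ii)] If $h>\theta_m(W)$, some finitely supported $X$ with $H(X)\le h$ matches $2m+1$ moments of $W$.
\item[(iii)] Normalize $W$ to have mean $0$ and variance $1$. Put $P(x)=x^2-\E[W^3]x-1$ and $v=\E[P(W)^2]$. Then $\theta_2(W)$ is the least entropy among the distributions with masses
\[
\frac1{1+x^2+P(x)^2/v}
\]
either at the two zeros of $P$, or at the three zeros of $(x-t)P(x)-vx$ for some $t\in\mathbb R$.
\end{enumerate}
\end{theorem}

Thus, for $\theta_{m-1}(W)<h<\theta_m(W)$, the largest number of moments that can be matched with entropy at most $h$ is $2m-1$. The case $m=2$ is the sharp form of \cite[Theorem 2]{GST25}.

\begin{theorem}\label{thm:gauss}
The Gaussian thresholds have the following properties.
\begin{enumerate}
\item[(i)] If $m\ge3$, then $\theta_m=H(G_m)$. Moreover, every $X$ that matches $2m$ moments of $G$ has $H(X)>H(G_m)$.
\item[(ii)] $\theta_2<0.6893<\log2=H(G_2)$, and $\theta_2$ is attained by an asymmetric three-point distribution.
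\item[(iii)] The sequence $(\theta_m)$ is strictly increasing, and $\theta_m=\frac12\log(2em/\pi)+O(1/m)$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:general}}

The minimum in (i) is finite by Fact~\ref{fact:hankel}, and by compactness some $X_0$ attains it. By Lemma~\ref{lem:reduce}, $X_0$ has at most $2m-1$ atoms. Clearly $H(X_0)\le\theta_m(W)$. For $0<\epsilon<1$, put
\[
s_j=\frac{\E[W^j]-(1-\epsilon)\E[X_0^j]}{\epsilon},\qquad 0\le j\le2m+1.
\]
Then $s_j=\E[W^j]$ for $j<2m$ and $s_{2m}\ge\E[W^{2m}]$, so $(s_{i+j})_{i,j=0}^m$ is positive definite. Mix the distribution given by Fact~\ref{fact:hankel}, with weight $\epsilon$, into that of $X_0$. The mixture matches $2m+1$ moments of $W$. Its entropy is at most $H(X_0)+\hb(\epsilon)+\epsilon\log(m+1)$. Letting $\epsilon\to0$ proves (i) and (ii).

For (iii), take $m=2$, so that $X_0$ has two or three atoms. If it has two, they are the zeros of the orthogonal polynomial $P$. If it has three, then $\E[X_0^4]=\E[W^4]$, since otherwise Lemma~\ref{lem:reduce} with $k=3$ would contradict minimality. The three-term recurrence then shows that its atoms are the zeros of $(x-t)P(x)-vx$ for some $t$. Fact~\ref{fact:hankel} gives the masses. It also shows that every real $t$ is feasible, because the fifth moment can be chosen freely. \qed

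\subsection{Proof of Theorem~\ref{thm:gauss}}

Fix $m\ge3$. We call the zeros $x_i$ of $p_m$ the \emph{nodes}, and write
\begin{gather*}
u=y^2,\qquad R=4m+2-u,\qquad a=\sqrt{(m+1)/2},\\
p=p_m,\qquad q=\sqrt{m+1}\,p_{m+1},\qquad f=\frac qp,\qquad K=K_m=\sum_{k\le m}p_k^2,\qquad \ell=\log(K\varphi).
\end{gather*}
Primes denote derivatives in $y$. Fact~\ref{fact:hermite} and the Christoffel--Darboux formula give
\begin{equation}\label{eq:cd}
f=y-\sum_i\frac1{y-x_i},\qquad K=p^2f'=q^2-ypq+(m+1)p^2,\qquad \ell'=-\frac f{f'}.
\end{equation}
In particular, $K(x_i)=1/w_i$, $\ell'(x_i)=0$ and $\ell''(x_i)=1$.

The Hermite--Fej\'er interpolant of a function $\eta$ is the polynomial of degree less than $2m$ that agrees with $\eta$ at the nodes and has zero derivative there. It is given by
\begin{equation}\label{eq:hf}
\HF\eta(y)=p(y)^2\sum_i w_i\,\eta(x_i)\left[\frac1{(y-x_i)^2}-\frac{x_i}{y-x_i}\right].
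\end{equation}
Hermite's interpolation formula yields
\begin{equation}\label{eq:hf2}
\HF1=1,\qquad \HF[x^2](y)=u-2p^2\sum_i\frac{w_ix_i}{y-x_i}.
\end{equation}
Let $r=(\ell-\HF\ell)/p^2$. This function extends continuously to the nodes.

Let $X$ be discrete and match $2m$ moments of $G$. Put $\rho(y)=\Pr\{X=y\}K(y)$. Since $\E[\HF\ell(X)]=\E[\ell(G_m)]$ and $\log\varphi$ is quadratic,
\begin{equation}\label{eq:main}
H(X)-H(G_m)=\E\big[p(X)^2r(X)-\log\rho(X)\big].
\end{equation}
The classical bound $\rho\le1$ does not suffice, because $r$ is negative far from the origin. We will show that this costs at most $J/5$, where
\[
J=\E\left[\frac{p(X)^2}{a^2+X^2}\right].
\]
The first lemma lets us recover that loss. It says that if $J$ is large, then every atom near the origin either is displaced from the nodes or has less than the maximal mass.

\begin{lemma}\label{lem:transfer}
At every atom $y$ of $X$, we have $\rho\le1$ and
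\[
J\le\Big(1+\frac u{10}\Big)\left[\frac{2p^2}K+\Big(1+\frac u{a^2}\Big)(1-\rho)\right].
\]
\end{lemma}
\begin{proof}
By the three-term recurrence, $f(\ii a)=\ii B_m$, where $B_0=a$ and $B_k=a+k/B_{k-1}$. Let $c_k$ be the positive root of $c^2=ac+k$. For $k\ge1$, using $a^2\ge2$,
\[
(c_{k+1}-c_{k-1})(c_{k+1}+c_{k-1}-a)=2,\qquad c_{k-1}(c_{k+1}+c_{k-1}-a)\ge a^2+2(k-1)\ge2k.
\]
Hence $k/c_{k-1}\le(k+1)/c_{k+1}$, and induction gives $c_k\le B_k\le c_{k+1}$. So $B=B_m$ satisfies $a\le B\le c_{m+1}=2a$ and $B^2\ge m+ac_m\ge m+1+\sqrt7$. Put $\lambda=1+u/10$. From \eqref{eq:cd} and $-ypq\le uq^2/10+5p^2/2$, we get
\begin{equation}\label{eq:K}
K\le\lambda(q^2+B^2p^2).
\end{equation}

Work in the complex $L^2$ space of the law of $X$, in which $p_0,\dots,p_m$ are orthonormal. Let $z(x)=p(x)/(x-\ii a)$ and $\gamma=\gamma_1+\ii\gamma_2=\E[z(X)p(X)]$. Then $\|z\|^2=J=\gamma_2/a$. For $k\le m$, the polynomial $(p_k(x)-p_k(\ii a))/(x-\ii a)$ is orthogonal to $p$. It follows that $\E[z(X)p_k(X)]=\gamma\,p_k(\ii a)/p(\ii a)$. By Christoffel--Darboux, the projection of $z$ onto the polynomials of degree at most $m$ is
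\[
\gamma\,\frac{q(x)-\ii Bp(x)}{x-\ii a},
\]
and it has squared norm $|\gamma|^2B/a$.

Evaluation at the atom $y$ is represented by $\mathbf 1_{\{y\}}/\Pr\{X=y\}$. The component of this function orthogonal to the same polynomials has squared norm $K(1-\rho)/\rho$, so $\rho\le1$. Cauchy--Schwarz for the two orthogonal components gives
\[
|p-\gamma(q-\ii Bp)|^2\le d\,(\gamma_2-B|\gamma|^2),\qquad\text{where}\quad d=cK\,\frac{1-\rho}\rho,\quad c=\frac{a^2+u}a.
\]
With $\Sigma=q^2+B^2p^2+Bd>0$, this reads
\[
p^2-2pq\gamma_1-(2Bp^2+d)\gamma_2+\Sigma(\gamma_1^2+\gamma_2^2)\le0.
\]
Minimizing over $\gamma_1$ and multiplying by $\Sigma$ gives $(\Sigma\gamma_2-Bp^2)(\Sigma\gamma_2-Bp^2-d)\le0$. By \eqref{eq:K}, therefore,
\[
aJ\le\frac{Bp^2+d}\Sigma\le\frac{\lambda Bp^2}K+\frac{\lambda c(1-\rho)}{\rho+\lambda Bc(1-\rho)}.
\]
The last denominator is at least $1$, because $Bc\ge a^2\ge1$. The claim now follows from $B\le2a$.
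\end{proof}

The next three lemmas bound $r$ from below and do not involve $X$. For a node $v\ge0$, let $\chi_v$ be the indicator function of $[-v,v]$.

\begin{lemma}\label{lem:sign}
\emph{(i)} If $\eta\ge0$ vanishes at all nodes with $|x_i|<|y|$, then $\HF\eta(y)\ge0$.

\emph{(ii)} For $|y|>v$, we have $\HF\chi_v/p^2=\sum_{j\ge1}d_ju^{-j}$ with all $d_j\ge0$.
\end{lemma}
\begin{proof}
Part (i) follows from \eqref{eq:hf}, since $1-x_i(y-x_i)\ge1$ when $|x_i|\ge|y|$. For (ii), expand \eqref{eq:hf} in powers of $1/y$ to get
\[
d_j=\sum_{|x_i|\le v}w_ix_i^{2j-2}(2j-1-x_i^2).
\]
If $2j-1\ge v^2$, every term is nonnegative. Otherwise the omitted terms are negative, so $d_j$ is at least the sum over all nodes. That sum is the coefficient of $u^{-j}$ in $\HF1/p^2=m!/\prod_i(u-x_i^2)$, which is nonnegative.
\end{proof}

\begin{lemma}\label{lem:modulus}
\emph{(i)} There is an even function $N>0$ such that $\ell(x_i)=-\log N(x_i)$ for all $i$, and $\log N$ is increasing and convex in $u$. Where $R>0$, the derivative of $\log N$ in $u$ is at most $1/(2R)$.

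\emph{(ii)} Where $R>0$,
\[
r\ge\frac\Gamma K-\frac{\kappa_+}R,\qquad\text{with}\quad\Gamma=\frac12-\frac1R-\frac{3u}{R^2}.
\]
\end{lemma}
\begin{proof}
(i) We take Durand's integral \cite{Dur75} and verify the properties we need. With a constant $c>0$ to be chosen, let
\[
N(y)=c\int_0^1 e^{su/2}\,s^{-1/2}(1-s)^m(1+s)^{-m-1}\,ds.
\]
Let $s_j=s_j(u)$ be the moments of the probability density proportional to the integrand. The first two derivatives of $\log N$ in $u$ are $s_1/2$ and $(s_2-s_1^2)/4$, and both are positive. Multiply the integrand by $2s^{j+1}(1-s^2)$, differentiate in $s$ and integrate. This gives
\[
(2j+1)s_j=Rs_{j+1}+(2j+3)s_{j+2}+us_{j+3}.
\]
Thus $s_1\le1/R$ and $s_2\le3/R^2$ when $R>0$. The case $j=0$ also says that $N'''+RN'-yN=0$.

The solutions of this third-order equation are spanned by the products of two solutions of $\psi''+R\psi/4=0$. One solution of the latter is $\psi=p\sqrt\varphi$. Define the odd function
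\[
V=\frac1\varphi\Big(\sum_i\frac{w_i}{y-x_i}-g\Big).
\]
The identities $\HF1=1$ and $g'=1-yg$ give $V'=-1/\psi^2$, so $\psi V$ is a second solution. Since $N$ is even, $N=\psi^2(\alpha+\beta V^2)$ for some constants $\alpha,\beta$. Both $\psi$ and $V$ have real zeros and $N>0$, so $\alpha,\beta>0$. Choose $c$ so that $\beta=1$. Then $N(x_i)=w_i/\varphi(x_i)=e^{-\ell(x_i)}$.

(ii) By continuity, assume that $y$ is not a node. By convexity, the function
\[
\eta(x)=\log N(x)-\log N(y)-\tfrac12s_1(u)(x^2-u)
\]
is nonnegative, and it decreases in $|x|$ for $|x|\le|y|$. On the nodes it is therefore a nonnegative combination of the $\chi_v$ with $v<|y|$, plus a function as in Lemma~\ref{lem:sign}(i). Hence $\HF\eta(y)\ge0$. Now use \eqref{eq:hf2} and the identity $\sum_i w_ix_i/(y-x_i)=\kappa+y\varphi V$. With $b=N'/N=ys_1$, we obtain
\begin{equation}\label{eq:tangent}
p^2(r+s_1\kappa)\ge\log(f'\psi^2N)-b\psi^2V.
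\end{equation}

Put $\xi=V/N$, $\omega=\sqrt\alpha/N$ and $Q=\xi^2+\omega^2=1/(\psi^2N)$. Differentiation gives $\psi'/\psi=\xi+b/2$ and $\xi'=-Q-b\xi$. The equation for $\psi$ then becomes $4\omega^2=R+2b'+b^2$. By \eqref{eq:cd},
\[
f'=(\psi'/\psi)^2+\tfrac R4+\tfrac12=Q+b\xi+\tau,\qquad\text{where}\quad\tau=\tfrac12(1-b').
\]
Since $\log x\ge1-1/x$, the right side of \eqref{eq:tangent} equals
\[
\log\frac{f'}Q-\frac{b\xi}Q\ \ge\ \frac1{f'}\Big[\tau-\frac{b\xi(b\xi+\tau)}Q\Big]\ \ge\ \frac1{f'}\Big[\tau-b^2-\frac{\tau^2}{4\omega^2}\Big].
\]
The last step uses $b\xi\tau\le b^2\omega^2+\tau^2\xi^2/(4\omega^2)$. Finally, $b'=s_1+u(s_2-s_1^2)\ge0$, so
\[
\frac{\tau^2}{4\omega^2}\le\frac{1+b'^2}{4(R+2b')}\le\frac1{4R}+\frac{b'}8.
\]
The last bracket is thus at least $\frac12-\frac1{4R}-\frac58(s_1+us_2)-\frac38us_1^2\ge\Gamma$. Dividing by $p^2$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:point}
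For every real $y$,
\[
r+\frac1{5(a^2+u)}\ \ge\ \frac1{2K}\Big(1+\frac u{10}\Big)\Big(1-\frac u5\Big)_+ .
\]
\end{lemma}
\begin{proof}
We have $K\ge K_j$ for $j\le m$, where
\[
6K_3=u^3-3u^2+9u+9,\quad 24K_4=u^4-8u^3+30u^2+45,\quad K_5=K_4+\frac{u(u^2-10u+15)^2}{120}.
\]
In particular, $K_3$ increases with $u$, and $K\ge\max\{3/2,\,u^3/8\}$. For $u\le U_m$, Fact~\ref{fact:hermite} gives
\begin{equation}\label{eq:R}
R\ge18-\frac{36}{m+2};\qquad\text{and if }m\ge6,\quad R\ge14\ \text{ and }\ a^2\le U_m/3.
\end{equation}
The second statement uses the values of $U_6$ and $U_7$ when $6\le m\le8$.

\medskip\noindent\emph{Case 1: $u\le5$.} By Lemma~\ref{lem:modulus} and \eqref{eq:kappa}, it suffices to prove
\[
K\delta+\frac{Ru(5+u)}{100}-\frac{3u}R\ge1,\qquad\text{where}\quad\delta=\frac R{5(a^2+u)}-\frac27.
\]
Since $R(5+u)\ge70$ and $R\ge9$, the left side is at least $K\delta+u/3$. As $\delta$ increases with $m$, we have $\delta\ge\frac{16}{5(2+u)}-\frac{17}{35}$. If $\delta\ge0$, then
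\[
K\delta+\frac u3\ge\frac{24}{5(2+u)}+\frac{2+u}3-\frac{51}{70}-\frac23\ge2\sqrt{8/5}-1.4>1.
\]
If $\delta<0$, then $m=3$ and $u>9/2$. In that case $\delta\ge-1/35$ and $K\le52/3$, so again $K\delta+u/3>1$.

\medskip\noindent\emph{Case 2: $5<u\le U_m$.} Here $m\ge4$ and $R\ge12$. If $\Gamma<0$, then $u>20$ and
\[
\Gamma/K\ge-24/(Ru)^2\ge-1/(10Ru).
\]
So, whatever the sign of $\Gamma$, Lemma~\ref{lem:modulus} and \eqref{eq:kappa} give $r\ge-2/(R\max\{7,u\})$. It remains to check that
\[
10(a^2+u)\le R\max\{7,u\}.
\]
The left side minus the right side is increasing for $u\le7$ and convex for $u\ge7$. We need only check $u=U_m$ and, when $m\ge5$, $u=7$. At $u=7$ the inequality is $5m+75\le28m-35$, which holds. At $u=U_m$ it follows from $79.5<87.8$ for $m=4$, from $111.7<112.9$ for $m=5$, and from \eqref{eq:R} for $m\ge6$.

\medskip\noindent\emph{Case 3: $u>\max\{5,U_m\}$.} Let $\ell_*$ be the value of $\ell$ at the largest node. We must show that $S+T\le1/5$, where
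\[
S(u)=(a^2+u)\,\frac{\HF\ell-\ell_*}{p^2},\qquad T(u)=(a^2+u)\,\frac{\ell_*-\ell}{p^2}.
\]
By Lemma~\ref{lem:modulus}(i), on the nodes $\ell-\ell_*$ is a nonnegative combination of the $\chi_v$ with $v^2<U_m$. So $S$ is nonincreasing on $[U_m,\infty)$, by Lemma~\ref{lem:sign}(ii).

To the right of the largest node, $f$ is increasing, concave and less than $y$, and it vanishes at $u=U_{m+1}$. Thus $\ell$ increases up to that point and decreases afterwards. Integrating $\ell'=-f/f'$ gives $\ell_*-\ell\le(u-U_{m+1})_+/(2f')$, that is,
\begin{equation}\label{eq:T}
T(u)\le\frac{(a^2+u)(u-U_{m+1})_+}{2K}.
\end{equation}

\emph{Suppose $m\ge6$.} At the largest node, $(\ell-\ell_*)/p^2$ has limit $1/(2K)$, since $\ell''=1$ there. Apply Lemma~\ref{lem:modulus}(ii) at this node. With \eqref{eq:kappa}, \eqref{eq:R} and the bound $K_4\ge63u^2/24$ for $u\ge11$, we get
\[
S(U_m)\le\frac4{3R}\Big[\frac{13}7+\frac{U_m}K\Big(1+\frac{3U_m}R\Big)\Big]\le\frac2{21}\Big[\frac{13}7+\frac{24}{63}\Big(\frac1{11}+\frac3{14}\Big)\Big]<0.19.
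\]
We have $T\le0$ for $u\le14$. For $u=14+t$ with $t>0$, the numerator in \eqref{eq:T} is at most $4ut/3$, while
\[
120K_5\ge u\big[(71+18t)^2+5(14+t)(114+20t)\big]\ge8000\,ut.
\]
Hence $T\le0.01$, as required.

\emph{Suppose $m=4$ or $m=5$.} We have $T\le0$ for $u\le8$. For $u=8+t$ with $t>0$, the numerator in \eqref{eq:T} is at most $t(t+21/2)$. The AM--GM inequality gives $24t^3+1965\ge772t$, so
\[
24K_4\ge24t^3+222t^2+992t+1965\ge168\,t(t+21/2).
\]
Hence $T\le1/14<0.072$. For $m=4$, the weights are $(3\pm\sqrt6)/12$ at $x_i^2=3\mp\sqrt6$, and \eqref{eq:hf} gives $S(U_4)<0.157$ and $S(8)<0.121$. For $m=5$, the weights are $8/15$ at $0$ and $(7\pm2\sqrt{10})/60$ at $x_i^2=5\mp\sqrt{10}$, and \eqref{eq:hf} gives $S(U_5)<0.127$. In both cases $S+T<1/5$.

\emph{Suppose $m=3$.} Here $p^2=u(u-3)^2/6$ and
\[
S=\frac23\Big(\frac32-\log4\Big)\Big(1+\frac2u\Big)<0.076\Big(1+\frac2u\Big),\qquad \ell_*-\ell=\frac{u-3}2-\log\frac K6.
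\]
At $u=7$ we have $K/6=67/9>e^2$. As $\ell$ first increases and then decreases, $T\le0$ for $u\le7$, which settles that range. For $u\ge7$, we claim that
\[
\ell_*-\ell\le\frac{u-3}2-\log\frac{u^3}{48}\le\frac{(u-3)^2}{80}.
\]
The first inequality is $K\ge u^3/8$. In the second, the right side minus the left has derivative $(u-8)(u-15)/(40u)$ in $u$. This difference exceeds $0.16$ at $u=7$ and $0.05$ at $u=15$, which proves the claim. Therefore $S+T\le\frac97(0.076+0.075)<\frac15$.
\end{proof}

We can now prove the three parts of Theorem~\ref{thm:gauss}.

\paragraph{Proof of (i):}
Theorem~\ref{thm:general}(i) gives $\theta_m\le H(G_m)$, because $\E[p(G_m)^2]=0$ implies $\E[G_m^{2m}]=\E[G^{2m}]-m!$.

Conversely, let $X$ be discrete and match $2m$ moments of $G$. We claim that at each of its atoms
\[
p^2r+\frac{p^2}{5(a^2+u)}-\log\rho\ \ge\ \frac J4\Big(1-\frac u5\Big)_+ .
\]
For $u>5$ this follows from Lemma~\ref{lem:point} and $\rho\le1$. For $u\le5$, we have $0\le(1+u/10)(1-u/5)\le1$ and $-\log\rho\ge1-\rho\ge0$. By Lemma~\ref{lem:point}, the left side is then at least
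\[
\frac14\Big(1-\frac u5\Big)\Big(1+\frac u{10}\Big)\Big[\frac{2p^2}K+4(1-\rho)\Big].
\]
Since $1+u/a^2\le4$, Lemma~\ref{lem:transfer} proves the claim. Take expectations, and use \eqref{eq:main} and $\E[X^2]=1$:
\[
H(X)-H(G_m)\ \ge\ \frac J4\,\E\Big[\Big(1-\frac{X^2}5\Big)_+\Big]-\frac J5\ =\ \frac J{20}\,\E\big[(X^2-5)_+\big].
\]
The right side is positive. Indeed, $J>0$ because $\E[p(X)^2]=1$. If $X^2\le5$ almost surely, then $\E[X^4(5-X^2)]=15-15=0$ would force $X^2\in\{0,5\}$. This is incompatible with $\E[X^2]=1$ and $\E[X^4]=3$.

\paragraph{Proof of (ii):}
For the Gaussian, the three-point distributions in Theorem~\ref{thm:general}(iii) have masses $2/(x^4+3)$ at the zeros of $x^3-3x-t(x^2-1)$. For $t=161/24$, the atoms are $7$ and the zeros of $24x^2+7x-23$. To six decimals the masses are $0.000832$, $0.570253$ and $0.428915$, and the entropy is $0.68927\ldots$. The only symmetric candidates are $G_2$ and $G_3$, and both have larger entropy.

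\paragraph{Proof of (iii):}
We know that $0=\theta_1<\theta_2<\log2<\theta_3$. For $m\ge3$, the variable $G_{m+1}$ matches $2m$ moments of $G$, so (i) gives $\theta_{m+1}>\theta_m$.

By monotonicity it suffices to prove the asymptotic formula for odd $m$, when $0$ is a node. At every node, \eqref{eq:R} gives $R\ge10$, so Lemma~\ref{lem:modulus}(i) yields
\[
0\le\ell(0)-\ell(y)\le\frac u{2R}\le\frac{u(1+u/10)}{8m+4}.
\]
Averaging over the law of $G_m$, we find
\[
H(G_m)=\tfrac12\log(2\pi e)+\E[\ell(G_m)]=\tfrac12+\log K(0)+O(1/m).
\]
Finally, $K(0)=m!!/(m-1)!!=\sqrt{2m/\pi}\,(1+O(1/m))$ by Stirling's formula. \qed

\section{Discussion and Conclusion}\label{sec:conc}

Away from the thresholds, the low-SNR exponent of $C-C_H$ is a step function of the entropy, with values $4,6,8,\dots$. The first step lies slightly below one bit, and all later steps lie at the Gauss--Hermite entropies. The input $G_m$ itself has a gap of order $\snr^{2m}$. Any additional entropy, however small, pays for rare distant atoms that correct two more moments and reduce the gap to $O(\snr^{2m+2})$.

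Two questions remain. First, Theorem~\ref{thm:channel} does not cover $h=\theta_m$ for $m\ge2$. Monotonicity in $h$ places the gap there between constant multiples of $\snr^{2m+2}$ and $\snr^{2m}$, but we have not determined its exact order. Second, the proof of Theorem~\ref{thm:gauss} relies on the Hermite differential equation. For a general $W$, Theorem~\ref{thm:general} shows that $\theta_m(W)$ is at most the entropy of the $m$-point Gauss quadrature of $W$. It would be interesting to know for which $W$ and $m$ equality holds.

\end{document}
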